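# The Optimal Use of Unequal Devices in Resource-Constrained Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** The nodes of a federated system differ both in computing speed and in how typical their data are. We determine the smallest training error that such a system can guarantee with a given budget of computation and communication. The losses are smooth and convex, and each node has its own weight, gradient divergence and number of gradient evaluations per round. Up to universal constants, the optimal error over all randomized protocols is a weighted average of explicit per-node prices. Each price is the cheapest of three roles: reporting one gradient, working locally, or delegating the work to a single proxy node. The main step is a new lower bound. It shows that local updates below a threshold, which can be arbitrarily large, are worth no more than one gradient per round. We also give a deterministic control algorithm that attains the optimum.

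## I. Introduction

Federated learning trains a model on data that remain at the edge of a network. Nodes alternate between local updates and global aggregation, and both steps consume limited resources.

Wang et al. [1] asked how a fixed budget should be divided between these steps. They bounded the error of federated averaging [2] in terms of the divergence between local and global gradients, and minimized the bound over a number of local updates common to all nodes. Their prototype, however, mixed laptops with Raspberry Pi devices. Equal work left the laptops underused, while asynchronous training overfitted the laptops' data. They left the efficient use of heterogeneous resources as an open problem.

We solve this problem for smooth convex losses with exact gradients. Suppose that there are $K$ rounds, that node $i$ has weight $p_i$ and divergence $\delta_i$, and that it evaluates $\tau_i$ gradients per round. Let $\beta$ be the smoothness parameter, and let $B$ bound the norm of a minimizer. If no node holds more than two thirds of the data, the optimal error is, up to universal constants,

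$$
\sum_i p_i\min\left\{\frac{\beta B^2}{K^2},\ \ \frac{\beta B^2}{K^2\tau_i^2}+\frac{\delta_iB}{K},\ \ \min_j\left(\frac{\beta B^2}{K^2\tau_j^2}+\frac{(\delta_i+\delta_j)B}{\sqrt K}\right)\right\}. \tag{1}
$$

Our contributions are the following.

1. We prove that no randomized protocol improves on (1). A slow node costs $p_i\delta_iB/\sqrt K$, however fast the other nodes are. This cost depends on the number of rounds, although the node evaluates $K\tau_i$ gradients.
2. We give a deterministic algorithm that attains (1). With a common divergence bound, a variant attains it without knowing the bound.
3. We derive the optimal error under a time budget when a message takes at least as long as a gradient evaluation. This result covers asynchronous protocols and every adaptive choice of aggregation times.

## II. Related Work

For equal numbers of updates and a common divergence bound $\delta$, Woodworth et al. [3] proved the rate $\beta B^2/(K\tau)+(\beta\delta^2B^4)^{1/3}/K^{2/3}$ for local gradient descent. If the divergence is bounded only at the optimum, local updates cannot improve on $\beta B^2/K^2$ [4]. For Lipschitz losses, Arjevani and Shamir [5] proved a communication lower bound of order $\delta/K$, and Zhang and Jaillet [6] attained it. These results do not address unequal computing speeds.

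Unequal numbers of local updates are analyzed in [7]–[9], which give upper bounds for particular methods. Optimal time complexities with unequal speeds and free communication appear in [10], [11]. Without data similarity, the convex complexity contains the term $\sqrt{\beta B^2/\varepsilon}$ multiplied by the gradient time of the slowest node. Tyurin [11] shows that similarity does not reduce the term caused by gradient noise at high accuracy. We determine how far it reduces the optimization term when communication is costly. To our knowledge, no matching bounds were known for this problem, even with two types of devices.

Our algorithm combines known ideas. Local nodes run gradient sliding [12] on a consensus penalty of the kind used in [13]. Delegation adapts the accelerated extragradient method of Kovalev et al. [14], who assume similar Hessians.

Our lower bounds use Nemirovski's maximum of shifted coordinates [15], smoothing by infimal convolution [16], alternating chains [5], and random embeddings [17]. Giving the function of [15] to a slow node yields only $\delta_iB/\sqrt{K\tau_i}$. The new construction removes $\tau_i$ from this expression and makes the costs of different nodes add.

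Sections III and IV state the model and the problem. Section V gives the optimal error, and Section VI gives the control algorithm. The longer proofs are in the Appendix.

## III. Preliminaries and Definitions

### A. The Learning Problem

There are $N$ nodes with losses $F_i:\mathbb R^D\to\mathbb R$ and weights $p_i\ge0$ that sum to one. The goal is to minimize
$$F(w)\triangleq\sum_i p_iF_i(w).$$
A node of weight zero can represent a server with auxiliary data. Norms are Euclidean, and $(t)_+\triangleq\max\{t,0\}$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide only universal constants.

### B. Protocols

A protocol runs for $K$ rounds. In each round, node $i$ makes at most $\tau_i\ge1$ sequential queries. A query at any $w\in\mathbb R^D$ returns $F_i(w)$ and $\nabla F_i(w)$.

Each query may depend on shared random bits, on all answers from earlier rounds, and on the node's own answers in the current round. The final parameter $w^{\mathrm f}$ may depend on all answers. Arithmetic and message sizes are unrestricted.

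## IV. Problem Formulation

Write $\tau=(\tau_1,\dots,\tau_N)$. The optimal error is
$$
\mathcal E(K,\tau)\triangleq\sup_D\ \inf_{\text{protocols}}\ \sup_{F_1,\dots,F_N}\ \mathbb E\big[F(w^{\mathrm f})-\min F\big],
$$
where the losses range over the class in Section V-A.

Budgets on time, energy or bandwidth define a set $\mathcal R$ of affordable allocations. We seek
$$
\min_{(K,\tau)\in\mathcal R}\ \mathcal E(K,\tau). \tag{2}
$$
The problem in [1] additionally fixes the protocol to federated averaging and requires all $\tau_i$ to be equal.

## V. Convergence Analysis

### A. Definitions

**Assumption 1.** Each $F_i$ is convex and $\beta$-smooth, and $F$ has a minimizer $w^*$ with $\|w^*\|\le B$.

**Definition 1 (Gradient divergence).** The losses have divergences $\delta_1,\dots,\delta_N\ge0$ if
$$\|\nabla F_i(w)-\nabla F_j(w)\|\le\delta_i+\delta_j\qquad\text{for all }i,j,w.$$

The condition in [1] is $\|\nabla F_i-\nabla F\|\le\delta_i$. It implies Definition 1, so our upper bounds apply under it. Conversely, Definition 1 gives $\|\nabla F_i-\nabla F\|\le\delta_i+\sum_jp_j\delta_j$. After rescaling the $\delta_i$, our lower bounds therefore hold under the condition in [1] whenever $\sum_jp_j\delta_j\lesssim\min_i\delta_i$. This includes the standard case of a common bound. Unlike [1], we do not assume that the losses themselves are Lipschitz.

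Define
$$
s_0\triangleq\frac{\beta B^2}{K^2},\qquad s_i\triangleq\frac{s_0}{\tau_i^2},\qquad d_i\triangleq\frac{\delta_iB}{\sqrt K},\qquad \pi\triangleq\min_{1\le j\le N}(s_j+d_j).
$$
We fix a node attaining $\pi$ and call it the *proxy*. The *price* of node $i$ is
$$
G_i\triangleq\min\Big\{s_0,\ \ s_i+\frac{\delta_iB}{K},\ \ d_i+\pi\Big\}. \tag{3}
$$
Thus $G(K,\tau)\triangleq\sum_ip_iG_i$ is the expression in (1).

### B. Main Results

The first theorem measures the cost of slow nodes.

**Theorem 1.** Partition the nodes into classes, and let $l(i)$ be the class of node $i$. Let $n_l$ be the largest $\tau_i$ in class $l$. Choose numbers $e_l\in[0,s_0/n_l^2]$ such that
$$e_{l(i)}+e_{l(j)}\le d_i+d_j\qquad\text{whenever }l(i)\ne l(j).$$
Then $\mathcal E(K,\tau)\gtrsim\sum_ip_ie_{l(i)}$.

*Proof.* See Appendices A and B. ∎

The hard instance has $K+1$ stages. At each stage, class $l$ has an entrance that only its own loss reveals. Behind the entrance lies a chain of $n_l$ hidden coordinates, contained in a part of the loss common to all nodes. Class $l$ cannot finish its chain within one round. A faster node could finish it, but does not learn the entrance until the round ends.

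The next bound holds even with unlimited local computation.

**Lemma 1.** If $\max_ip_i\le2/3$, then $\mathcal E(K,\tau)\gtrsim\sum_ip_i\min\{s_0,\delta_iB/K\}$.

*Proof.* See Appendix C. ∎

**Theorem 2.** If $K\ge3$ and $\max_ip_i\le2/3$, then
$$\mathcal E(K,\tau)\asymp G(K,\tau).$$

*Proof.* The upper bound is Theorem 3 below. For the lower bound, apply Theorem 1 with singleton classes and $e_i=\min\{s_i,d_i\}$. This gives
$$\mathcal E\gtrsim\sum_ip_i\min\{s_i,d_i\}. \tag{4}$$

Let $Z=\{i:s_i\ge\pi/2\}$. Since $s_i+d_i\ge\pi$, every $i\notin Z$ satisfies $d_i>\pi/2>s_i$. We can therefore apply Theorem 1 with $Z$ as one class of value $\pi/2$, and the other nodes as singletons of value zero. Hence
$$\mathcal E\gtrsim\pi\sum_{i\in Z}p_i. \tag{5}$$

Finally,
$$
\begin{aligned}
G_i&\le\min\{s_0,\delta_iB/K\}+\min\{s_i,d_i+\pi\}\\
&\le\min\{s_0,\delta_iB/K\}+\min\{s_i,d_i\}+\pi\,\mathbf 1_{i\in Z}.
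\end{aligned}
$$
Sum with weights $p_i$, and use Lemma 1, (4) and (5). ∎

For a common divergence $\delta$, the theorem reads
$$
\mathcal E\asymp\frac{\beta B^2}{K^2\tau_{\max}^2}+\min\Big\{\frac{\beta B^2}{K^2},\frac{\delta B}{K}\Big\}+\sum_ip_i\min\Big\{\frac{\beta B^2}{K^2\tau_i^2},\frac{\delta B}{\sqrt K}\Big\}. \tag{6}
$$

Also, $G_i=s_0$ as soon as $K\delta_i\ge\beta B$. Wang et al. found that their preferred number of local updates tends to one as the budget grows. Theorem 2 gives a corresponding statement for all protocols, with an explicit threshold for each node.

## VI. Control Algorithm

### A. Solution to (2)

Throughout this subsection, the conditions of Theorem 2 hold. Minimizing $G$ over $\mathcal R$ then solves (2) within a universal factor. The next result shows which local updates can be omitted.

**Proposition 1.** Replace $\tau_i$ by $1$ at every node, other than the proxy, for which
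$$\tau_i^2\,\delta_i\,K^{3/2}\le\beta B.$$
Then $G$ grows by a factor of at most $3$, and $\mathcal E$ by at most a universal factor.

*Proof.* The value of $\pi$ is unchanged. Before the change, each affected node has $d_i\le s_i$, so $d_i+\pi\le s_i+2d_i\le3s_i$. Its new price is at most $\min\{s_0,d_i+\pi\}$, which is at most three times its old price. ∎

For a time budget, we can also remove the fixed round structure.

**Proposition 2.** Suppose that every message takes time $b$, that a query at node $i$ takes time $c_i\le b$, and that the total time is $R\ge9b$. The optimal error over all protocols, synchronous or asynchronous, is of the order of (1) with $K=R/b$ and $\tau_i=b/c_i$.

*Proof.* For the upper bound, let each round spend time $b$ computing and $2b$ communicating through the aggregator. This gives $\lfloor R/(3b)\rfloor$ rounds with $\lfloor b/c_i\rfloor$ queries each.

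For the lower bound, divide time into $\lceil R/b\rceil$ half-open windows of length $b$. No message arrives in the window in which it was sent, and node $i$ starts at most $\lceil b/c_i\rceil$ queries per window. Every protocol is thus an instance of Section III-B.

Changing $K$ and the $\tau_i$ by constant factors changes (1) by a constant factor. ∎

For example, take a common $\delta$ and two device types with query times $c_{\mathrm f}\le c_{\mathrm s}\le b$. Let the slow devices hold a fraction $P_{\mathrm s}$ of the data. By (6), the optimal time to reach error $\varepsilon$ has order
$$
c_{\mathrm f}\sqrt{\frac{\beta B^2}{\varepsilon}}+b\min\left\{\sqrt{\frac{\beta B^2}{\varepsilon}},\frac{\delta B}{\varepsilon}\right\}+\min\left\{c_{\mathrm s}\sqrt{\frac{P_{\mathrm s}\beta B^2}{\varepsilon}},\ b\Big(\frac{P_{\mathrm s}\delta B}{\varepsilon}\Big)^2\right\},
$$
provided that this exceeds a sufficiently large constant times $b$.

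A protocol that gives all nodes equal work needs time $\gtrsim c_{\mathrm s}\sqrt{\beta B^2/\varepsilon}$, which can be larger by an arbitrary factor. Moreover, while the second entry of the last minimum is the smaller one, speeding up the slow devices does not change the order of the optimal time.

### B. An Optimal Protocol

Assign each node of positive weight the role that attains its price in (3). We call the three roles *reporting*, *local* and *delegating*, in that order. Let $j$ be the proxy.

If $\tau_j<9$, turn all delegating nodes into reporting nodes. This costs a factor of at most $64$, since then $\pi\ge s_0/64$. If all nodes of positive weight report, run accelerated gradient descent on $F$, which has error at most $2s_0$.

Otherwise, form *agents*. Each local node is an agent. The delegating nodes, if any, form a single agent $S$ with
$$
p_S=\sum_{i\in S}p_i,\qquad F_S=\frac1{p_S}\sum_{i\in S}p_iF_i,\qquad\delta_S=\frac1{p_S}\sum_{i\in S}p_i\delta_i.
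$$
The index $g$ ranges over agents. Put $n=\lfloor K/3\rfloor$, $P=\sum_gp_g$, $\bar\delta=\sum_gp_g\delta_g/P$, and
$$
\lambda_g=\frac{(\delta_g+\bar\delta)n}{B},\qquad\gamma_g=6\lambda_g+\frac{\beta(1-P)}{P},
$$
$$
m_g=\frac{4\beta}{\tau_g(\tau_g+1)}\quad(g\ne S),\qquad m_S=\gamma_S+\frac{72\beta}{\tau_j^2}+\frac{(\delta_S+\delta_j)n^{3/2}}{B}.
$$
Let $M_g=\gamma_g+m_g$. For $X=(x_g)$, write $\bar x=\sum_gp_gx_g/P$ and define
$$
Q(X)=\sum_{i\text{ reporting}}p_iF_i(\bar x)+\sum_g\frac{p_g\lambda_g}{2}\|x_g-\bar x\|^2,\qquad
\Psi(X)=Q(X)+\sum_gp_gF_g(x_g).
$$

**Algorithm 1.** Initialize $x_g=z_g=0$. For $k=1,\dots,n$, set
$$\alpha_k=\frac k2,\qquad A_k=\frac{k(k+1)}4,\qquad T_g(v)=\frac{A_{k-1}x_g+\alpha_kv}{A_k},$$
and perform three rounds.

1. Let $Y=(T_g(z_g))_g$. The reporting nodes return their gradients at $\bar y$. The aggregator computes $q_g=\nabla_{x_g}Q(Y)/p_g$. Define
$$\varphi_g(v)=A_kF_g(T_g(v)),\qquad\chi_g(v)=\alpha_k\langle q_g,v\rangle+\frac{\gamma_g}2\|v-z_g\|^2.$$
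2. Starting from $z_S$, the proxy obtains $v_S$ by running the method of Lemma 4 (Appendix D) on
$$A_kF_j(T_S(v))+\chi_S(v)+\frac{m_S}2\|v-z_S\|^2. \tag{7}$$
3. Each local node obtains $(v_g,z_g^+)$ by the method of Lemma 3 (Appendix D). Each delegating node returns its gradient at $T_S(v_S)$, and the aggregator sets
$$z_S^+=z_S-\frac{\alpha_k}{M_S}\big(\nabla F_S(T_S(v_S))+q_S\big).$$

End the iteration by setting $x_g\leftarrow T_g(v_g)$ and $z_g\leftarrow z_g^+$. After iteration $n$, output $w^{\mathrm f}=\bar x$.

The proxy chooses where the delegating nodes evaluate their gradients. The update of $z_S$ then uses their own data with its original weight.

**Theorem 3.** For $K\ge3$ and arbitrary weights, this protocol satisfies $F(w^{\mathrm f})-F(w^*)\lesssim G(K,\tau)$.

*Proof.* See Appendix D. ∎

### C. Adapting to an Unknown Divergence

The analysis uses the divergences in only two inequalities, and the nodes can test both during training. This permits a doubling rule.

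**Proposition 3.** Suppose that all $\delta_i$ equal an unknown $\delta$, and that $K\ge C\log(2\tau_{\max})$ for a sufficiently large universal $C$. There is a deterministic protocol that does not use $\delta$ and has error $\lesssim G(K,\tau)$.

*Proof.* See Appendix E. ∎

## VII. Conclusion

We have determined, up to universal constants, the best error that unequal devices can guarantee under a resource budget. An optimal protocol needs only three roles and one proxy. Below an explicit threshold, a node other than the proxy loses only a constant factor by evaluating one gradient per round.

The results are worst-case and dimension-free, and they assume convex losses and exact gradients. They do not cover stochastic gradients, or asynchronous systems in which a query takes longer than a message.

## Appendix

### A. From Hidden Subspaces to Lower Bounds

Replacing $F_i(w)$ by $F_i(tw)$ changes $(\beta,\delta_i,B)$ to $(t^2\beta,t\delta_i,B/t)$. It preserves $\mathcal E$, $s_i$ and $d_i$. In Appendices A–C we may therefore set
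$$J=K+1,\qquad B=46J^{3/2}.$$
Then
$$s_0\asymp\beta J,\qquad d_i\asymp\delta_iJ,\qquad\delta_iB/K\asymp\delta_i\sqrt J. \tag{8}$$
For a closed convex $f$ on $\mathbb R^{D_0}$, write $f^\beta(x)=\min_u\{f(u)+\frac\beta2\|x-u\|^2\}$.

**Definition 2.** Let $V\subseteq V'$ be subspaces. The function $f$ *passes from $V$ to $V'$* if there are $r\ge0$, $\eta>0$ and a closed convex function $f^\circ$ such that:

1. $f^\circ$ depends only on the projection of its argument onto $V'$;
2. every subgradient of $f^\circ$ is within distance $\beta r$ of $V$;
3. $f=f^\circ$ at every point within distance $\eta$ of the set $V+\{h\in V'\cap V^\perp:\|h\|\le r\}$.

**Lemma 2.** Let $f_1,\dots,f_N\ge0$ be closed convex functions with a common domain containing $0$. Suppose that they vanish at a common point of norm at most $B$, and that $f_i-f_j$ is $(\delta_i+\delta_j)$-Lipschitz on the domain.

Let $W_0\subseteq\dots\subseteq W_K$ be subspaces. Suppose that for every node $i$ and round $k$ there are subspaces
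$$W_{k-1}\subseteq V_{i,k,0}\subseteq\dots\subseteq V_{i,k,\tau_i}\subseteq W_k$$
such that $f_i$ passes from $V_{i,k,t-1}$ to $V_{i,k,t}$ for $1\le t\le\tau_i$. Then
$$
\mathcal E(K,\tau)\ge\frac12\min\Big\{\frac{\beta B^2}2,\ \inf_{\operatorname{dist}(x,W_K)\le1}\sum_ip_if_i^\beta(x)\Big\}.
$$

*Proof.* **The instance.** Let $U$ be a uniformly random $D\times D_0$ matrix with orthonormal columns, and define
$$F_i(w)=\min_{\|u\|\le B}\Big\{f_i(U^{\mathsf T}u)+\frac\beta2\|w-u\|^2\Big\}. \tag{9}$$
As a Moreau envelope, $F_i$ is convex and $\beta$-smooth. Its gradient is $\beta(w-u_i)$, where $u_i$ is the minimizer in (9). The minimum of $F$ is zero and is attained in the ball of radius $B$.

Adding the strong convexity inequalities at $u_i$ and $u_j$ gives
$$\beta\|u_i-u_j\|^2\le(f_i-f_j)(U^{\mathsf T}u_j)-(f_i-f_j)(U^{\mathsf T}u_i)\le(\delta_i+\delta_j)\|u_i-u_j\|.$$
Thus Definition 1 holds.

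**A simulated run.** Fix the random bits of the protocol. Answer query $t$ of node $i$ in round $k$ using (9), with $f_i$ replaced by the corresponding $f^\circ$. This answer depends on $U$ only through its restriction to $V_{i,k,t}$. By induction, the query point $w$ depends only on the restriction of $U$ to $V=V_{i,k,t-1}$.

Let $w_\perp$ be the projection of $w$ onto $(UV)^\perp$. Given the restriction to $V$, the remaining part of $U$ is a uniformly random isometry into $(UV)^\perp$. The conditional expectation of $\|U^{\mathsf T}w_\perp\|^2$ is therefore at most $(D_0/D)\|w_\perp\|^2$. The same holds for the output, with $V=W_K$.

Fix $\epsilon>0$ and take $D\ge2D_0(1+K\sum_i\tau_i)/\epsilon^2$. By Markov's inequality and a union bound, with probability at least $1/2$ all queries and the output satisfy
$$\|U^{\mathsf T}w_\perp\|\le\epsilon\|w_\perp\|. \tag{10}$$
Choose $\epsilon\le1/(2B)$ small enough that $\epsilon(B+r)\le\eta/2$ in each of the finitely many uses of Definition 2.

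**The simulated answers are correct.** Consider a query satisfying (10), and let $u$ be the simulated minimizer. Since $f^\circ(0)$ is finite and $0$ is interior to the ball, there are $\nu\ge0$ and $s\in\partial f^\circ(U^{\mathsf T}u)$ with
$$(1+\nu)u=w-Us/\beta.$$
The component $s_\perp$ of $s$ orthogonal to $V$ lies in $V'$ and has norm at most $\beta r$. Projecting onto $(UV)^\perp$ gives $\|w_\perp\|\le(1+\nu)B+r$, and
$$U^{\mathsf T}u\in V-\frac{s_\perp}{\beta(1+\nu)}+\frac{U^{\mathsf T}w_\perp}{1+\nu}.$$
The last term has norm at most $\epsilon(B+r)\le\eta/2$. Hence $f_i=f^\circ$ in a neighborhood of $U^{\mathsf T}u$. By convexity, $u$ also minimizes (9). The true and simulated answers agree, and so the two runs coincide on the event (10).

**The output.** If $\|w^{\mathrm f}\|>2B$, then (9) gives $F(w^{\mathrm f})\ge\beta B^2/2$. Otherwise (10) gives $\operatorname{dist}(U^{\mathsf T}w^{\mathrm f},W_K)\le1$, and we use $F_i(w^{\mathrm f})\ge f_i^\beta(U^{\mathsf T}w^{\mathrm f})$. Averaging over the random bits shows that some fixed $U$ gives the stated expected error. ∎

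The bounds in Theorem 1 and Lemma 1 are at most $s_0\le\beta B^2$. It therefore suffices to estimate the infimum in Lemma 2.

### B. Proof of Theorem 1

**One stage.** Fix a vector $\mathbf e$ with $\|\mathbf e\|^2=3$. For each class $l$, take a space $E_l$ of dimension $n_l+2$ containing $\mathbf e$, such that the spaces $E_l\cap\mathbf e^\perp$ are mutually orthogonal. Let $E=\sum_lE_l$.

Fix a class and write $n=n_l$. Choose an orthonormal basis $\xi_0,\dots,\xi_{n+1}$ of $E_l$ with
$$\mathbf e=\xi_0+n^{-1/2}(\xi_1+\dots+\xi_n)+\xi_{n+1}.$$
The *forms* of this class are the following linear functions on $E$:
$$a=\langle\xi_0,x\rangle,\qquad z_t=\sqrt n\,\langle\xi_t,x\rangle\quad(1\le t\le n),\qquad y=\langle\xi_{n+1},x\rangle.$$
At $x=\sigma\mathbf e$, all forms equal $\sigma$. If $x\in E_l$, then every form of every other class equals
$$\frac{\langle\mathbf e,x\rangle}3=\frac13\Big(a+\frac1n\sum_tz_t+y\Big). \tag{11}$$

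Define
$$
\begin{aligned}
L&=a-3-3\min\{z_1+\tfrac1n,\ z_2+\tfrac2n,\ \dots,\ z_n+1,\ y+2\},\\
\Gamma&=\big(L+(y-1)_+\big)_+,\\
\psi&=\min\{a-12,\ (y-1)_+\}.
\end{aligned}
$$
The functions $L$ and $\Gamma$ are convex, and $\psi$ is $1$-Lipschitz. We need two further facts.

*(i) The function $\Gamma-\psi$ is convex.* Indeed,
$$\Gamma-\psi=\max\{\Gamma+12-a,\ L,\ -(y-1)_+\}.$$
For $y\ge1$, the last entry equals $1-y$. For $y<1$,
$$\Gamma+12-a\ge L+12-a\ge3-3y\ge1-y>0.$$
The last entry can thus be replaced by $1-y$ everywhere. This leaves a maximum of convex functions.

*(ii) If all forms of a class are within $0.01$ of some $\sigma\ge-0.7$, then they exceed $-1$ and $\Gamma=0$.* Indeed, $L\le-2\sigma-2.96$ and $(y-1)_+\le\sigma+0.7$, and the sum of these bounds is negative.

**The losses.** Work in the product $E^J$ of $J$ stages. Let $W_k$ consist of the vectors supported on the first $k$ stages. Subscripts $l,k$ denote class $l$ at stage $k$. Put
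$$\kappa_l=\min\Big\{\frac\beta{12n_l^2},\ \frac{e_l\sqrt K}B\Big\}.$$
By (8) and the bound $e_l\le s_0/n_l^2$, we have $J\kappa_l\gtrsim e_l$.

Let $I(x)=0$ if all forms $a$ and $z_t$, in all classes and stages, are at least $-1$. Let $I(x)=\infty$ otherwise. Define
$$
H=I+\sum_{l,k}\kappa_l\Gamma_{l,k},\qquad
h_l=\max\Big\{0,\ \max_{1\le k\le J}(26J-13k-\psi_{l,k})\Big\}.
$$
Every node of class $l$ receives the function $f_l=H+\kappa_lh_l$.

By (i), each $H-\kappa_l\psi_{l,k}$ is convex. So $f_l$ is a maximum of convex functions. Each $h_l$ is $1$-Lipschitz, and nodes in different classes satisfy $\kappa_{l(i)}+\kappa_{l(j)}\le\delta_i+\delta_j$. The Lipschitz condition of Lemma 2 follows.

At the point with $26J\mathbf e$ in every stage, all $\Gamma_{l,k}$ vanish and $\psi_{l,k}=26J-12$. Hence every $f_l$ vanishes there. This point has norm $26\sqrt3\,J^{3/2}\le B$, regardless of the number of classes.

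**Each query reveals one coordinate.** Fix a class $l$ and a round $k$, and write $n=n_l$ and $\kappa=\kappa_l$. Using the basis of class $l$ at stage $k$, set
$$V_t=W_{k-1}+\operatorname{span}\{\xi_0,\dots,\xi_t\},\qquad0\le t\le n.$$
We show that $f_l$ passes from $V_{t-1}$ to $V_t$. Obtain $f^\circ$ from $f_l$ as follows.

- Keep all terms and constraints of the stages before $k$. Delete those of later stages, and those of other classes at stage $k$.
- For class $l$ at stage $k$, keep only the constraints on $a,z_1,\dots,z_{t-1}$.
- Replace $\Gamma_{l,k}$ by $\big(a-3-3\min_{s\le t}(z_s+s/n)\big)_+$, and replace $-\psi_{l,k}$ by $(12-a)_+$.

Both replacements are convex, so (i) again shows that $f^\circ$ is convex. It depends only on the projection onto $V_t$, and it is $3\kappa\sqrt n$-Lipschitz along $\xi_t$. Conditions 1 and 2 of Definition 2 therefore hold with $r=1/(4n^{3/2})$.

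For condition 3, choose $\eta$ so small that a displacement of norm $\eta$ changes every form by at most $\theta=1/(100\max_{l'}n_{l'})$. Let $x$ be within $\eta$ of a point $x'\in V_{t-1}+[-r,r]\xi_t$. If $x$ violates a retained constraint, both functions are infinite. Otherwise, we check the three kinds of modified terms.

*Class $l$ at stage $k$.* At $x$ we have $|z_t|\le1/(4n)+\theta$ and $|y|\le\theta$, and $|z_s|\le\theta$ for $s>t$. The deleted constraints hold. The number $z_t+t/n$ is smaller than $y+2$, and smaller than $z_s+s/n$ for every $s>t$. Also, $(y-1)_+=0$. Both replacements are therefore exact.

*Other classes at stage $k$.* The stage-$k$ component of $x'$ lies in $E_l$. It has $y=0$, and its other class-$l$ forms are at least $-1.01$. The value in (11) is thus at least $-0.7$. By (ii), the deleted constraints hold at $x$ and the deleted terms vanish.

*Later stages.* All forms are within $\theta$ of zero, so (ii) applies again. Each deleted entry of $h_l$ is at most
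$$26J-13(k+1)+12.01<26J-13k.$$
The retained entry of stage $k$ is at least $26J-13k$, so the maximum is unchanged.

Thus $f_l(x)=f^\circ(x)$, and Lemma 2 applies.

**The remaining error.** Let $a$ now denote the form of class $l$ at stage $J$. Since $\psi_{l,J}\le a-12$, we have $f_l\ge\kappa_l(13J+12-a)$ everywhere. If $\operatorname{dist}(x,W_K)\le1$, then $a(x)\le1$, and
$$f_l^\beta(x)\ge\kappa_l(13J+11)-\frac{\kappa_l^2}{2\beta}\ge13J\kappa_l\gtrsim e_l.$$
Lemma 2 completes the proof. ∎

### C. Proof of Lemma 1

Work in $\mathbb R^J$, and write $x_0=3J$ for a constant. *Link $t$* is the constraint $x_{t-1}-x_t\le1$, for $1\le t\le J$. Let $\rho_{\mathrm o}(x)$ and $\rho_{\mathrm e}(x)$ be the distances from $x$ to the sets defined by the odd and the even links. Both vanish at $(3J,\dots,3J)$, which has norm at most $B$.

Put $\kappa_i=\min\{\delta_i/2,\beta\sqrt J\}$ and $\bar\kappa=\sum_ip_i\kappa_i$. Since $\max_ip_i\le2/3$, the nodes can be split into two groups of weight at least $1/3$ each. One group contributes at least $\bar\kappa/2$ to the sum defining $\bar\kappa$. Remove its nodes with $\kappa_i<\bar\kappa/4$, and call the remainder $A$. Then $\sum_{i\in A}p_i\kappa_i\ge\bar\kappa/4$, and the complement of $A$ has weight at least $1/3$. Set
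$$f_i=\kappa_i\rho_{\mathrm e}\quad(i\in A),\qquad f_i=\tfrac14\bar\kappa\,\rho_{\mathrm o}\quad(i\notin A).$$
The Lipschitz condition holds because $\kappa_i+\bar\kappa/4\le\delta_i$ for $i\in A$.

Let $W_k$ be the span of the first $k$ coordinates. For a given node and round $k$, let $k'\in\{k-1,k\}$ have the parity of the node's links. Links of one parity involve disjoint coordinates. Within distance $1/2$ of $W_{k'}$, all of the node's links beyond $k'$ are satisfied. Deleting them shows that $f_i$ passes from $W_{k'}$ to itself, with $r=0$. Lemma 2 therefore applies.

If $x_J\le1$, the link violations sum to at least $3J-1-J\ge J$. Their squares then sum to at least $J$, so $\rho_{\mathrm o}^2+\rho_{\mathrm e}^2\ge J/2$. One of the two distances, say $\rho$, is at least $\sqrt J/2$.

Every point is at distance at least $\rho(x)/2$ from $x$ or from the corresponding set. For $\kappa\le\beta\sqrt J$, this gives
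$$(\kappa\rho)^\beta(x)\ge\min\{\kappa\rho(x)/2,\ \beta\rho(x)^2/8\}\ge\kappa\sqrt J/32.$$
For either parity, $\sum_ip_if_i^\beta(x)\ge\bar\kappa\sqrt J/384$. The claim follows from (8). ∎

### D. Proof of Theorem 3

We first state the two inner methods. The first is a standard accelerated scheme [18]. Its proof is included because we need the distance term on the left.

**Lemma 3.** Let $\varphi$ be convex and $\beta$-smooth, and let $\chi(v)=\langle q,v\rangle+\frac\gamma2\|v-z\|^2$ with $\gamma\ge0$. Put $m=4\beta/(\tau(\tau+1))$. Using $\tau$ gradients of $\varphi$, one can find $v$ and $z^+$ such that, for all $u$,
$$
(\varphi+\chi)(v)+\frac{\gamma+m}2\|u-z^+\|^2\le(\varphi+\chi)(u)+\frac m2\|u-z\|^2. \tag{12}
$$

*Proof.* Put $\theta_t=t/(2\beta)$ and $\Theta_t=t(t+1)/(4\beta)$, so that $\beta\theta_t^2\le\Theta_t$. Start with $u_0=v_0=z$ and $\zeta_0(u)=\frac12\|u-z\|^2$. Let $\ell_t$ be the linearization of $\varphi$ at $r_t=(\Theta_{t-1}v_{t-1}+\theta_tu_{t-1})/\Theta_t$, and set
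$$
\zeta_t=\zeta_{t-1}+\theta_t(\ell_t+\chi),\qquad u_t=\arg\min\zeta_t,\qquad v_t=\frac{\Theta_{t-1}v_{t-1}+\theta_tu_t}{\Theta_t}.
$$
By induction, $\min\zeta_t\ge\Theta_t(\varphi+\chi)(v_t)$, because
$$
\begin{aligned}
\min\zeta_t&\ge\Theta_{t-1}(\varphi+\chi)(v_{t-1})+\tfrac12\|u_t-u_{t-1}\|^2+\theta_t(\ell_t+\chi)(u_t)\\
&\ge\Theta_t\Big[(\ell_t+\chi)(v_t)+\tfrac\beta2\|v_t-r_t\|^2\Big].
\end{aligned}
$$
The function $\zeta_\tau$ is $(1+\gamma\Theta_\tau)$-strongly convex and is at most $\zeta_0+\Theta_\tau(\varphi+\chi)$. Dividing by $\Theta_\tau=1/m$ gives (12) with $v=v_\tau$ and $z^+=u_\tau$. ∎

**Lemma 4 ([19]–[21]).** Let $f$ be convex and $L$-smooth, with minimizer $v^*$. Starting from $z$ and using $\tau\ge2$ gradients, one can find $v$ with
$$\|\nabla f(v)\|\le12L\|z-v^*\|/\tau^2.$$

*Proof.* Let $t=\lfloor\tau/2\rfloor$. After $t$ steps, accelerated gradient descent has error $\Delta\le2L\|z-v^*\|^2/(t+1)^2$ [19]. Another $t$ steps of the method OGM-G give a squared gradient norm of at most $4L\Delta/(t+1)^2$ [20]. Now use $t+1\ge\tau/2$. This concatenation is from [21]. ∎

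*Proof of Theorem 3.* Since $\alpha_k^2\le A_k$, each $\varphi_g$ is convex and $\beta$-smooth. Every local agent thus satisfies (12).

**The delegating agent.** Omit the subscript $S$ from $v,z,m,M$. The function (7) is $M$-strongly convex and $(\beta+M)$-smooth. Let $v^*$ be its minimizer and $e^\circ$ its gradient at $v$. Since $\tau_j\ge9$ and $M\ge72\beta/\tau_j^2$, Lemma 4 gives
$$\|e^\circ\|\le\frac M3\|z-v^*\|\le\frac M3\|v-z\|+\frac13\|e^\circ\|.$$
Hence $\|e^\circ\|\le\frac M2\|v-z\|$.

Let $\Omega=\varphi_S+\chi_S+\frac m2\|\cdot-z\|^2$ and $e=\nabla\Omega(v)$. The update in Algorithm 1 is $z^+=v-e/M$. Definition 1 gives
$$\|e-e^\circ\|\le\alpha_k(\delta_S+\delta_j). \tag{13}$$
By strong convexity,
$$\Omega(u)\ge\Omega(v)+\frac M2\|u-z^+\|^2-\frac{\|e\|^2}{2M}.$$
Because $m\le M\le2m$,
$$\frac{\|e\|^2}{2M}\le\frac M4\|v-z\|^2+\frac{\alpha_k^2(\delta_S+\delta_j)^2}M\le\frac m2\|v-z\|^2+\frac{mB^2}{4n}.$$
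The last step uses $\alpha_k\le n/2$ and $(\delta_S+\delta_j)n^{3/2}\le mB$. So agent $S$ satisfies (12) with an extra term $m_SB^2/(4n)$ on the right.

**The outer iteration.** For a displacement $(h_g)$, we have $\|\bar h\|^2\le\sum_gp_g\|h_g\|^2/P$. We also have $\sum_gp_g\lambda_g/P=2\bar\delta n/B\le2\min_g\lambda_g$. It follows that
$$\beta(1-P)\|\bar h\|^2+\sum_gp_g\lambda_g\|h_g-\bar h\|^2\le\sum_gp_g\gamma_g\|h_g\|^2.$$
Thus $Q$ exceeds its linearization by at most $\frac12\sum_gp_g\gamma_g\|h_g\|^2$.

Let $X^+=(T_g(v_g))_g$ and $X^*=(w^*,\dots,w^*)$. Linearizing $Q$ at $Y$ and using convexity gives
$$
A_kQ(X^+)\le A_{k-1}Q(X)+\alpha_kQ(X^*)+\sum_gp_g\Big[\alpha_k\langle q_g,v_g-w^*\rangle+\frac{\gamma_g}2\|v_g-z_g\|^2\Big].
$$
Add the inequalities (12) at $u=w^*$ with weights $p_g$. Use $\varphi_g(w^*)\le A_{k-1}F_g(x_g)+\alpha_kF_g(w^*)$ and $\Psi(X^*)=F(w^*)$. The bracketed terms cancel. Consequently, the potential after iteration $k$,
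$$\Pi_k=A_k\big(\Psi(X)-F(w^*)\big)+\sum_g\frac{p_gM_g}2\|w^*-z_g\|^2,$$
satisfies
$$\Pi_k\le\Pi_{k-1}+\frac{p_Sm_SB^2}{4n}. \tag{14}$$
Since $\Pi_0\le\frac12B^2\sum_gp_gM_g$, we obtain $\Pi_n\le B^2\sum_gp_gM_g$.

**The output.** Let $\bar F=\sum_gp_gF_g/P$. Each $\bar F-F_g$ is $(\delta_g+\bar\delta)$-Lipschitz, and $\sum_gp_g(\bar F-F_g)=0$. Jensen's inequality gives
$$P\bar F(\bar x)\le\sum_gp_g\bar F(x_g)\le\sum_gp_g\big[F_g(x_g)+(\delta_g+\bar\delta)\|x_g-\bar x\|\big].$$
By Young's inequality and the choice of $\lambda_g$,
$$F(\bar x)\le\Psi(X)+\frac Bn\sum_gp_g\delta_g. \tag{15}$$
Since $A_n\ge n^2/4$,
$$F(w^{\mathrm f})-F(w^*)\le\frac{4B^2}{n^2}\sum_gp_gM_g+\frac Bn\sum_gp_g\delta_g.$$
Now $n\asymp K$ and $\sum_gp_g\gamma_g=\beta(1-P)+12(n/B)\sum_gp_g\delta_g$. Substituting the $m_g$ bounds the error by a universal constant times
$$\sum_{i\text{ reporting}}p_is_0+\sum_{i\text{ local}}p_i\Big(s_i+\frac{\delta_iB}K\Big)+\sum_{i\in S}p_i(d_i+\pi).$$
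By the choice of roles, this is $\lesssim G(K,\tau)$. ∎

### E. Proof of Proposition 3

Spend half of the rounds on accelerated gradient descent on $F$. Reserve one round to compare its output with that of the procedure below, and return the better point. The first output suffices if $\delta>\beta B/K$ or $\tau_{\max}<9$. Assume that neither holds. Omitting the reporting role then increases each price by a factor of at most two.

**The procedure.** Run Algorithm 1 without reporting nodes, with the fastest node as proxy. In place of $\delta$, use an estimate $\hat\delta$ that starts at
$$\delta_0=\frac{\beta B}{K^{3/2}\tau_{\max}^2}.$$
Make $n\asymp K$ attempts at an iteration, each taking five rounds. The two extra rounds test (13) and (15) at the proposed new points, with $\hat\delta$ in place of $\delta$.

- If both tests pass, accept the iteration and project each $z_g$ onto the ball of radius $B$. Projection cannot increase the potential, so (14) holds.
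- Otherwise, discard the attempt without advancing $k$. Replace every $x_g$ by the current $\bar x$, double $\hat\delta$, and recompute the roles and parameters.

The delegating price grows faster in $\hat\delta$ than the local price, so $S$ only shrinks. A node leaving $S$ takes a copy of $z_S$.

**Failures.** A failure implies $\hat\delta<\delta$. Hence $\hat\delta\le\max\{\delta_0,2\delta\}$ throughout, and there are at most $1+\log_2(\sqrt K\tau_{\max}^2)$ failures. For large $C$ this is at most $n/2$, so the final weight satisfies $A_k\ge n^2/16$.

**The potential.** Let $M_i$ be the coefficient of the agent containing node $i$. Since $\delta_0B/\sqrt K=s_0/\tau_{\max}^2\le G_i$, we always have $M_iB^2\lesssim K^2G_i$. The initial potential and the increments in (14) therefore sum to $\lesssim K^2G$.

Before each reset, the current state either satisfies (15) with $\hat\delta$ or has all $x_g$ equal. The reset thus raises the first part of the potential by at most $A_n\hat\delta B/n$. These amounts form a geometric series with sum $\lesssim K^2G$.

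Increasing $M_i$ by $\Delta$ raises the second part by at most $2p_iB^2\Delta$. The coefficient $M_i$ is nondecreasing, except possibly at the one moment when node $i$ leaves $S$. Its increases therefore total at most twice its largest value, and they contribute $\lesssim K^2G$ in all.

The final potential is thus $\lesssim K^2G$. Dividing by $A_k$ and applying (15) proves the claim. ∎
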